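# A Sharp Horizon for the Mean-Square Analysis of Unnormalized Exponentiated Gradient Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a mean-square transient analysis can remain valid when mixture weights are trained by the unnormalized exponentiated gradient (EGU) update. The data are independent and identically distributed and bounded, with a bounded density that is locally bounded below inside a symmetric convex product support. For two or more free weights and a small step size $\mu$, we find an explicit horizon $T_\mu$ of order $\mu^{-2}$. Up to time $(1-\varepsilon)T_\mu$, the mean-square error (MSE) follows the small-step theory. After time $(1+\varepsilon)T_\mu$, it exceeds a tower of exponentials. For regressors supported on $[-X,X]^d$ and noise supported on $[-\sigma,\sigma]$, the horizon is $4/(\mu\sigma X)^2$. A typical run survives for $\mu^{-(1+o(1))T_\mu}$ steps, but almost every run diverges, at every constant step size. For step sizes $a/\sqrt{t+t_0}$ with $t_0$ large, we find the critical value of $a$ for mean-square convergence. It equals $1/(\sigma X)$ for the supports above.

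*Keywords:* Adaptive mixture, exponentiated gradient, transient analysis, mean-square stability, lower bound.

## 1. Introduction

In this paper, we establish the limits of the transient analysis of adaptive mixtures based on the unnormalized relative entropy. Donmez, Inan and Kozat [1] combine the outputs of $m$ filters with the EGU update of Kivinen and Warmuth [2], both with and without an affine constraint. They assume bounded errors and regressors, replace the exponential by its first-order expansion, and derive recursions for the first two moments of the weights. They also give a step-size condition for convergence in the mean. It is natural to try to remove the approximation and prove, for bounded data and small steps, that such an analysis describes the exact algorithm at all times. We show that this is impossible, and we locate the time at which the analysis fails.

Hill and Williamson [3] related the step size of exponentiated gradient filters to their steady-state MSE. With positive and negative weights, EGU is mirror descent for the hyperbolic entropy [4], which is not strongly convex on the whole space. For noisy least squares with bounded inputs, Lei and Zhou [5] treat the $p$-norm mirror maps and those that are strongly convex and strongly smooth. For these maps they prove that mean-square convergence holds exactly when $\mu_t\to0$ and $\sum_t\mu_t=\infty$. We show that this criterion is false for EGU.

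The instability results that we know for this update are local. Malitsky and Posch [6] show that for each step size there is a linear system whose solutions are unstable fixed points, and they leave noisy systems for future work. Wang and Garg [7] study the local curvature threshold $2/\mu$ of deterministic mirror descent. In our setting the problem is fixed first, and $\mu$ is then taken as small as we like.

The closest mechanism comes from stochastic differential equations. Euler schemes with superlinear coefficients can lose ergodicity [8], and their moments diverge because of rare events [9]. We borrow from [9] the idea of weighing very fast growth against a small probability. There, one large Gaussian increment starts the growth. With bounded data no such sample exists. Instead, order $\mu^{-2}$ samples must cooperate, and our main task is to find the fastest way in which they can do so. A constant-dependent mean-square divergence for $1/\sqrt t$ steps also appears in [10, Example 3], for a recursion whose noise scales with the iterate.

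Under the data model of Section 2, our contributions are the following.

- For at least two free weights and $\mu\to0$, we find the horizon of the mean-square analysis with its exact constant. We also find the exact exponential order of the lifetime of a single run.
- For any number of weights and every constant step size, we prove that the weights diverge almost surely.
- For at least two free weights, we find the critical rate of step-size decay for mean-square convergence from a small initial step.

Section 2 describes the system and Section 3 states the results. Section 4 contains the proofs, first before and then after the horizon. Section 5 gives examples, and Section 6 concludes.

## 2. System Description

### 2.1 Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $[x;x']$ denotes concatenation. We write $\Delta Y=Y(t+1)-Y(t)$ and often omit $t$. The symbols $E_t$ and $P_t$ condition on the data before time $t$. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=\exp(\mathrm{tow}(k))$, and
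$$\varphi(r)=\frac{\exp(r)-1-r}{r^2},\qquad \varphi(0)=\tfrac12 .$$

Positive constants $c,C$ may change from line to line. They may depend on the data distribution, the initial weights and parameters declared fixed, but not on $\mu$, $t$ or the current state. The terms $o(1)$ tend to zero as $\mu\to0$, with the same uniformity.

### 2.2 System Description

The constituent filters produce outputs $\hat y_1(t),\dots,\hat y_m(t)$. For the unconstrained mixture, let $d=m$, let $x_i=\hat y_i$, and let $y$ be the desired signal. For the affinely constrained mixture, let $d=m-1$, let $x_i=\hat y_i-\hat y_m$, and let $y$ be the desired signal minus $\hat y_m$.

In both cases, with $u=[x;-x]$, the EGU algorithm of [1] is
$$w_i=z_i-z_{d+i},\qquad e=y-w^Tx,\qquad z_j(t+1)=z_j(t)\exp\{\mu_t e(t)u_j(t)\}. \tag{1}$$
The initial vector $z(0)=[\alpha;\beta]$ is fixed and has positive entries.

**Data model.** We assume $y=w_o^Tx+n$, where the pairs $(x(t),n(t))$ are i.i.d. and $E[nx]=0$. Their density is bounded and vanishes outside $K\times[-\sigma,\sigma]$. It is bounded away from zero on every compact subset of the interior of this set. Here $\sigma>0$, and $K=-K\subset\mathbb R^d$ is compact and convex with nonempty interior.

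This models a first stage that has stopped adapting. The filter outputs may be strongly correlated. The matrix $R=E[xx^T]$ is positive definite, and with $g=w-w_o$ we have
$$e=n-g^Tx,\qquad E[e^2(t)]=E[n^2]+E[g^T(t)Rg(t)]. \tag{2}$$

Write $z_i=\alpha_i\exp(\theta_i)$ and $z_{d+i}=\beta_i\exp(-\theta_i)$, so that $\Delta\theta=\mu_tex$. We call $\theta\in\mathbb R^d$ the state and $S=\sum_jz_j$ the mass. The map $\theta\mapsto w=\nabla S$ is a bijection of $\mathbb R^d$. Let $\theta_o$ and $z_o$ correspond to $w_o$, and set
$$\xi=\theta-\theta_o,\qquad D=S(\theta)-S(\theta_o)-w_o^T\xi,\qquad v(t)=\mu_tD(t).$$
The quantity $D$ is the unnormalized relative entropy between $z_o$ and $z$.

These definitions and the identity $z_i+z_{d+i}=(w_i^2+4\alpha_i\beta_i)^{1/2}$ give
$$0\le S-\|w\|_1\le C,\qquad \big|\ln S-\|\theta\|_\infty\big|\le C,\qquad |D-S|\le C\ln(2+S). \tag{3}$$
Let $h_i=(w_{o,i}^2+4\alpha_i\beta_i)^{1/2}$ and $H=\mathrm{diag}(h_i)$. Then
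$$c\|\xi\|^2\le D\le C\|g\|^2,\qquad \|g-H\xi\|_1\le D,\qquad c\|z-z_o\|^2\le\|g\|^2\le C(D+D^2). \tag{4}$$
The first pair of bounds holds because $D$ is strongly convex in $\theta$ with gradient $g$. For the middle bound, $D$ is the sum over $i$ of the nonnegative terms $z_{o,i}\xi_i^2\varphi(\xi_i)$ and $z_{o,d+i}\xi_i^2\varphi(-\xi_i)$, whose difference is $g_i-h_i\xi_i$. The last pair follows from these bounds and the fact that $z$ is a Lipschitz function of $w$.

## 3. Limits of the Adaptive Mixture Algorithm

In this section, we define the constants that govern the algorithm and state the results.

### 3.1 The Critical Mass

Let $d\ge2$. For $p\in\mathbb R^d$ and $x\in K$, define the continuous function
$$G_0(p,x)=\sum_i|p_i|\,x_i^2\,\varphi\big(-\mathrm{sgn}(p_i)\,x_i\,p^Tx\big).$$
It satisfies
$$\sum_i|p_i|\exp\{-\mathrm{sgn}(p_i)x_i\,p^Tx\}-\|p\|_1=(p^Tx)^2\big(G_0(p,x)-1\big). \tag{5}$$
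To leading order, the left side is the change of $\mu S$ in one update at $w=p/\mu$. Define
$$\kappa=\min\{\|p\|_1: G_0(p,x)\ge1\text{ for some }x\in K\},$$
$$\rho=\max_{x\in K,\,i\ne j}|x_ix_j|,\qquad L=\max_{x\in K,\,i\ne j}(|x_i|+|x_j|).$$
The horizon and the critical step constant are
$$T_\mu=\frac{\kappa(4-\rho\kappa)}{\mu^2\sigma^2},\qquad a_*=\frac1\sigma\max_{0\le v\le\kappa}\sqrt{v(2-\rho v)}. \tag{6}$$

Lemma 1 shows that $8/L^2\le\kappa\le2/\rho$. It also shows that both inequalities are equalities when $K$ is invariant under permutations of the coordinates. In that case
$$T_\mu=\Big(\frac{4}{\mu\sigma L}\Big)^2,\qquad a_*=\frac{2}{\sigma L}. \tag{7}$$
These constants depend only on the support of the data. They do not depend on the initial weights or on the sparsity of $w_o$.

### 3.2 Constant Step Size

Let $\gamma=E[uy]$ and $\Gamma=E[uu^T]$. Let $q$ solve
$$\dot q=\mathrm{diag}(\gamma-\Gamma q)\,q,\qquad q(0)=z(0).$$
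This is the small-step limit of the mean recursion in [1, Table 1], with the second moment replaced by $qq^T$.

**Theorem 1 (horizon).** Assume the data model, $d\ge2$ and $\mu_t=\mu$. Fix $\varepsilon\in(0,1)$ and let $\mu$ be sufficiently small.

(a) Uniformly over $t\le(1-\varepsilon)T_\mu$, we have $S(t)\le\kappa/\mu$ on every run and $E\|z(t)-q(\mu t)\|^2=o(1)$. If also $t\ge C\mu^{-1}\ln(1/\mu)$, then
$$E[e^2(t)]=E[n^2]+\frac\mu2\sum_ih_iE[n^2x_i^2]+O(\mu^{3/2}). \tag{8}$$

(b) For every $t\ge(1+\varepsilon)T_\mu$, both $E[S(t)]$ and $E[e^2(t)]$ are at least
$$\mathrm{tow}\big(\lfloor t-(1+\varepsilon/2)T_\mu\rfloor\big).$$

Equation (8) is a small-step formula of the kind studied in [3]. What part (a) adds is its validity for the exact algorithm all the way to the horizon.

**Theorem 2 (single runs).** Assume the data model and $\mu_t=\mu$.

(a) For every $d\ge1$ and every $\mu>0$, $\|w(t)\|\to\infty$ almost surely.

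(b) Let $d\ge2$ and $\tau=\min\{t:S(t)\ge\mu^{-2}\}$. As $\mu\to0$,
$$\frac{\ln\tau}{T_\mu\ln(1/\mu)}\to1\quad\text{in probability}.$$
Moreover, with probability tending to one, $S(\tau+k)\ge\mathrm{tow}(k)$ for all $k\ge0$.

### 3.3 Decreasing Step Size

Let $b_t=\mu_{t+1}^{-2}-\mu_t^{-2}$.

**Theorem 3 (critical schedule).** Assume the data model and $d\ge2$. Let $\mu_t>0$ be deterministic and nonincreasing, with limit zero.

(a) Fix $b>a_*^{-2}$. If $b_t\ge b$ for all $t$, $\sum_t\mu_t=\infty$, and $\mu_0$ is sufficiently small, then $E\|w(t)-w_o\|^2\to0$.

(b) If $\limsup_tb_t<a_*^{-2}$, then $\|w(t)\|\to\infty$ with positive probability, and $E[e^2(t)]\to\infty$.

In particular, the schedule $a/\sqrt{t+t_0}$ gives mean-square convergence if $a<a_*$ and $t_0$ is large. If $a>a_*$, the MSE diverges for every $t_0>0$. For $a(t+t_0)^{-r}$ with $0<r<1/2$, the MSE diverges for all $a,t_0>0$.

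## 4. Transient Analysis

We first bound the growth of $D$ along every data sequence. We then construct a set of data sequences that attains this bound and estimate its probability. Throughout, $d\ge2$, except that (15), Lemmas 3 and 4 and Theorem 2(a) also cover $d=1$.

As in [2], we measure progress by the relative entropy. From (1) and $g^Tx=n-e$, we obtain the exact identity
$$\Delta D=\mu_t\big[en-(1-G)e^2\big],\qquad G=\mu_t\sum_jz_ju_j^2\,\varphi(\mu_teu_j). \tag{9}$$

### 4.1 Before the Horizon

#### 4.1.1 Growth of the Relative Entropy

**Lemma 1.**

(a) If $x\in K$ and $p^Tx=0$, then $G_0(p,x)\le\rho\|p\|_1/2$.

(b) We have $8/L^2\le\kappa\le2/\rho$, with equalities if $K$ is permutation invariant.

(c) For every $\kappa'>\kappa$, there are $p^\circ$ and $x^\circ\in\operatorname{int}K$ with $\|p^\circ\|_1<\kappa'$ at which (5) is strictly positive.

*Proof.* Put $r_i=\mathrm{sgn}(p_i)x_i$ and $s=p^Tx=\sum_i|p_i|r_i$.

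(a) We may assume that some $r_i\ne0$. Since $s=0$, we have $r_+=\max_i r_i>0>r_-=\min_i r_i$. As in the Bhatia–Davis inequality [11], expand $\sum_i|p_i|(r_+-r_i)(r_i-r_-)\ge0$. This gives
$$2G_0=\sum_i|p_i|r_i^2\le|r_+r_-|\,\|p\|_1\le\rho\|p\|_1 .$$

(b) If $x_ix_j\ne0$, $p$ is supported on $\{i,j\}$ and $p^Tx=0$, then
$$G_0(p,x)=|x_ix_j|\,\|p\|_1/2. \tag{10}$$
Hence the closed set defining $\kappa$ is nonempty, and $\kappa\le2/\rho$.

Now suppose $G_0(p,x)\ge1$. Then the $r_i$ take both signs. This is clear if $s=0$. If $s\neq0$ and they did not, the left side of (5) would be negative. Thus the $r_i$ lie in an interval of length at most $L$.

Hoeffding's lemma [12] states that $E\exp(-sY)\le\exp(-sEY+s^2L^2/8)$ for a random variable $Y$ with values in such an interval. Let $Y=r_i$ with probability $|p_i|/\|p\|_1$. By (5),
$$1\le\exp\big(-s^2/\|p\|_1+s^2L^2/8\big).$$
If $s\ne0$, this gives $\|p\|_1\ge8/L^2$. If $s=0$, the same bound follows from (a) and $\rho\le L^2/4$.

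For permutation invariant $K$, take $x\in K$ with $|x_i|+|x_j|=L$. Average it with plus or minus the point obtained by swapping coordinates $i$ and $j$. One choice gives a point of $K$ with $|x_i|=|x_j|=L/2$, so $\rho=L^2/4$.

(c) Take a pair attaining $\kappa$ and indices with $r_i>0>r_j$. Increase $|p_i|$ by $\eta|r_j|$ and $|p_j|$ by $\eta r_i$. This preserves $s$ and strictly increases $G_0$. For small $\eta>0$ we get $G_0>1$ and $\|p\|_1<\kappa'$. By continuity, we can then move $x$ into the interior of $K$ and make $p^Tx\ne0$. ∎

Define
$$f(v)=\frac{\sigma^2}{4-2\rho v},\qquad F(v)=\frac{4v-\rho v^2}{\sigma^2}.$$
Then $F'=1/f$ on $[0,\kappa)$, and $T_\mu=F(\kappa)/\mu^2$.

**Lemma 2.** Fix $\bar v\in(0,\kappa)$. There is a constant $M$ such that the following holds for a step of sufficiently small size $\mu$. If $v\le\bar v$, then for all $(x,n)\in K\times[-\sigma,\sigma]$,
$$G\le\min\{1-c,\;C\mu S\},\qquad \Delta D\le\mu\big(f(v)+o(1)\big).$$
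If in addition $|e|\ge M$, then $\Delta D\le-\mu f(v)$.

*Proof.* Let $p=\mu w$. By (3), both $\mu S$ and $\|p\|_1$ equal $v+o(1)$. Also $\mu e=-p^Tx+O(\mu)$, which is bounded, so $G\le C\mu S$.

The entries $z_i$ and $z_{d+i}$ differ by $O(1)$ from the positive and negative parts of $w_i$. Therefore $G=G_0(p,x)+O(\mu)$. Compactness and the definition of $\kappa$ give $G\le1-c$.

Now (9) gives $\Delta D\le\mu(\sigma|e|-ce^2)$. This is at most $-\mu f(\bar v)\le-\mu f(v)$ when $|e|\ge M$, for a large $M$.

If $|e|<M$, then $p^Tx=O(\mu)$. Lemma 1(a) and compactness give $G\le\rho v/2+o(1)$. Maximizing (9) over $e$ with this bound on $G$ gives $\Delta D\le\mu(f(v)+o(1))$. ∎

Let the step size be constant. Since $F$ is concave, whenever $v\le\bar v$ we have
$$\Delta F(v)\le(1+o(1))\mu^2,\qquad\text{and}\qquad \Delta F(v)\le-\mu^2\ \text{ if }|e|\ge M. \tag{11}$$

Choose $\bar v<\kappa$ with $F(\bar v)=(1-\varepsilon/2)F(\kappa)$. At the first time $t$ with $v(t)>\bar v$, we have $v(t)\le\bar v+C\mu^2<\kappa$. Hence
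$$F(\bar v)\le F(v(t))\le O(\mu)+(1+o(1))\mu^2t,$$
so $t>(1-\varepsilon)T_\mu$. Thus $v\le\bar v$ and $S\le\kappa/\mu$ throughout the range of Theorem 1(a).

This bound uses only $(x,n)\in K\times[-\sigma,\sigma]$. It therefore also holds for dependent data and for a first stage that is still adapting.

#### 4.1.2 Mean-Square Behavior

Suppose $v\le\bar v$, and let $\mu$ be the current step size. We have $E_t[en-e^2]=-g^TRg$, and Lemma 2 gives $E_t[Ge^2]\le(1-c)g^TRg+C\mu S$. Using $S\le C(1+\|g\|^2)$, (4) and (9), we get
$$E_t\Delta D\le-c\mu D+C\mu^2. \tag{12}$$
We claim that also
$$E_t\Delta(D^2)\le-c\mu D^2+C\mu^3. \tag{13}$$

Write $\Delta(D^2)=D\Delta D+D(t+1)\Delta D$. Since $\Delta D\le C\mu$ and $D(t+1)\ge0$, the second term is at most $C\mu(D+\mu)$. With (12), this proves (13) when $D$ exceeds a large constant $D_1$.

If $D\le D_1$, then $|\Delta D|=\mu|e\,g^Tx+Ge^2|\le C\mu(\sqrt D+\mu)$. Hence
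$$E_t\Delta(D^2)=2D\,E_t\Delta D+E_t(\Delta D)^2\le-2c\mu D^2+C\mu^2D+C\mu^4,$$
and (13) follows from the arithmetic–geometric mean inequality.

For a constant step size and $t\le(1-\varepsilon)T_\mu$, we conclude that
$$E[D^2(t)]\le C\big(\exp(-c\mu t)+\mu^2\big). \tag{14}$$

We next compare $z$ with $q$. In state coordinates, the equation for $q$ is $\dot\theta=-Rg(\theta)$, along which $\dot D=-g^TRg\le-cD$. Fix $A>0$. For $t\le A/\mu$, Lemma 2 gives $D(t)\le D(0)+CA$, so the state stays in a compact set. There, $\Delta\theta$ equals $-\mu Rg$ plus $\mu$ times a bounded martingale difference. The martingale sums are $O(\sqrt\mu)$ in $L^2$, so the discrete Gronwall inequality gives $E\|z(t)-q(\mu t)\|^2\le C_A\mu$.

For $t>A/\mu$, (4) and (14) place both $z(t)$ and $q(\mu t)$ within $C(\exp(-cA)+\sqrt\mu)$ of $z_o$ in $L^2$. Letting $\mu\to0$ and then $A\to\infty$ proves the uniform approximation.

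It remains to prove (8). Let $t_1=\lceil C\mu^{-1}\ln(1/\mu)\rceil$ with $C$ large, so that $E[D^2]=O(\mu^2)$ from $t_1$ on. Put $\Sigma=E[\xi\xi^T]$ and $V=E[n^2xx^T]$. By (4), for $t\ge t_1$,
$$E[g\xi^T]=H\Sigma+O(\mu^{3/2}),\qquad E[e^2xx^T]=V+O(\mu^{1/2}).$$
Since $\Delta\xi=\mu ex$ and $E_t[ex]=-Rg$, it follows that
$$\Delta\Sigma=-\mu(RH\Sigma+\Sigma HR)+\mu^2V+O(\mu^{5/2}).$$

The homogeneous recursion contracts the Frobenius norm of $H^{1/2}\Sigma H^{1/2}$ by a factor $1-c\mu$, because $H^{1/2}RH^{1/2}$ is positive definite. Hence $\Sigma=\mu\Sigma_\infty+O(\mu^{3/2})$ for $t\ge2t_1$, where $RH\Sigma_\infty+\Sigma_\infty HR=V$. Therefore
$$E[g^TRg]=\operatorname{tr}(HRH\Sigma)+O(\mu^{3/2})=\tfrac\mu2\operatorname{tr}(HV)+O(\mu^{3/2}).$$
With (2), this completes the proof of Theorem 1(a).

### 4.2 After the Horizon

Fix $B\ge1$ and suppose $0\le b_t\le B$. This includes constant step sizes.

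#### 4.2.1 Runaway from a Large Mass

Integrating the bounded density first over the coordinate $x_i$ with the largest $|g_i|$ gives
$$P_t(|e|\le\ell)\le C\ell/S\qquad\text{for all }\ell>0, \tag{15}$$
provided that $S$ exceeds a constant.

**Lemma 3.** There is a constant $S_1$ with the following property. If $S(t)\ge\max\{S_1,\mu_t^{-2}\}$, then with conditional probability at least $1-CS(t)^{-1/8}\ge1/2$, we have $S(t+k)\ge\mathrm{tow}(k)$ for all $k\ge0$.

*Proof.* By (15) and the bounded density, we have $|e|\ge S^{7/8}$ and $\|x\|_\infty\ge S^{-1/8}$, except with probability $CS^{-1/8}$. In that case $\|\Delta\theta\|_\infty\ge\mu_tS^{3/4}\ge S^{1/4}$. By (3), for large $S_1$,
$$\ln S(t+1)\ge S^{1/4}-\ln S-C\ge5S^{1/5}.$$
Thus $S(t+1)^{1/5}\ge\exp(S^{1/5})$. Also $S(t+1)\ge2S+B$, so the hypothesis holds again at time $t+1$. The failure probabilities of the successive steps are bounded by a geometric series. ∎

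#### 4.2.2 Steering the Weights

For Lemmas 4–8, consider a stretch of at most $B\mu^{-2}$ steps whose first step size is $\mu$. On this stretch $c\mu\le\mu_t\le\mu$. Over any $o(\mu^{-2})$ steps, the step size changes by a factor $1+o(1)$.

We say that a goal can be *forced in $N$ steps at price $\pi$* if there is a rule with two properties. At each step it specifies, from the past, a set of values of $(x,n)$ of probability at least $\pi$. If the data fall in these sets, the goal is reached within $N$ steps. The goal then has probability at least $\pi^N$.

A maneuver is *cheap* if $N=O(\mu^{-7/4})$ and $\pi\ge\mu^C$. A bounded number of cheap maneuvers takes $o(T_\mu)$ steps and has probability at least $\mu^{o(T_\mu)}$. Lemma 4 holds for every $\mu$, and Lemmas 5–8 hold for small $\mu$.

**Lemma 4.** Let $A\ge2$. From any state, $S\ge A$ can be forced in $1+C\mu^{-1}A\ln A$ steps at price $cA^{-d}$, provided that $c\mu\le\mu_t\le\mu$ during these steps.

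*Proof.* While $S<A$, we have $\|g\|_1\le CA$. Require $n\in[\sigma/2,3\sigma/4]$ and $x\in[r,2r]^d$, where $r=c/A$. For small $c$, this cube lies in a fixed compact subset of $\operatorname{int}K$, and $|g^Tx|\le\sigma/4$ on it. Then $e\ge\sigma/4$, so $\theta_1$ increases by at least $c\mu/A$ in each step. But $|\theta_1|\le\ln A+C$ while $S<A$. ∎

For a large mass we need a more efficient rule. We use one coordinate $i$, the *carrier*, to keep the error bounded, and we use the other coordinates to steer. A prime on a vector denotes deletion of coordinate $i$.

**Lemma 5.** Fix $x^*\in\operatorname{int}K$, $\chi>0$ and a compact interval $I\subset(0,\infty)$. Then fix a sufficiently small $\eta>0$. Suppose that
$$S\ge\tfrac12\mu^{-1/2},\qquad |g_i|\ge\chi S,\qquad |g^Tx^*|\le\eta S.$$
For every $e^*\in I$ and every target $\vartheta\in\mathbb R^{d-1}$, there is a set of data of probability at least $c/S$ on which
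$$|n-\sigma|\le2\eta,\qquad |e-e^*|\le\eta,\qquad \min_\pm\|x\pm x^*\|\le C_0\eta,$$
and
$$\|\theta'(t+1)-\vartheta\|\le\max\{\|\theta'(t)-\vartheta\|-c_1\mu,\;C\mu\}. \tag{16}$$
Here $c_1>0$, and $C_0$ does not depend on $\eta$.

*Proof.* Write $\theta'-\vartheta=r\omega$ with $r\ge0$ and $\|\omega\|=1$. Choose $s=\pm1$ with $s\,\omega^T(x^*)'\le0$. Require
$$\|x'-s(x^*)'+\eta\omega\|\le\eta/2,\qquad n\in[\sigma-2\eta,\sigma-\eta],\qquad |e-e^*|\le\eta.$$
Given $x'$ and $n$, the last condition defines an interval of length $2\eta/|g_i|$ for $x_i$. On it,
$$|g_i|\,|x_i-sx_i^*|\le|n-e|+|g^Tx^*|+\tfrac32\eta\|g\|\le5\eta S$$
for small $\mu$. Hence $\|x-sx^*\|\le C_0\eta$. The set lies in a fixed compact subset of the interior of the support, and its volume is at least $c/S$. This gives the probability bound.

On this set, $\omega^T\Delta\theta'\le-c\mu$ and $\|\Delta\theta'\|\le C\mu$. The new squared distance is therefore at most $r^2-2c\mu r+C^2\mu^2$. If $r\ge C^2\mu/c$, this is at most $(r-c\mu/2)^2$. Otherwise the new distance is $O(\mu)$. ∎

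By (16), if the target moves by at most $c_1\mu$ per step, the tracking error stays below the larger of its initial value and $O(\mu)$.

**Lemma 6.** Fix $\nu\in\mathbb R^d$ with $\|\nu\|_1=1$. From any state of mass $S_0\in[\mu^{-1/2},\mu^{-3}]$, we can force $w=S_0(\pm\nu+o(1))$, for one of the two signs, in $O(\mu^{-1}\ln(1/\mu))$ steps at price $c\mu^3$.

*Proof.* We use one or two legs. In a leg, the carrier is fixed, and the target moves at speed $c_1\mu$ along a segment from the current $\theta'$ to an endpoint. We apply Lemma 5 with $x^*=0$, $e^*=\sigma$ and $\chi=1/(2d)$. At both ends of the segment, the mass of the noncarrier coordinates will be at most $(1-1/d+o(1))S_0$. By (3), a leg then takes $O(\mu^{-1}\ln(1/\mu))$ steps.

We check by induction that Lemma 5 applies throughout a leg. The errors in the preceding steps are bounded, so in each of these steps
$$\Delta S=\mu_te(y-e)+O(\mu^2S)=O(\mu+\mu^2S).$$
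Summing gives $S=(1+o(1))S_0$. The noncarrier mass is convex in $\theta'$, and $\theta'$ is within $O(\mu)$ of the segment. Hence that mass is at most $(1-1/d+o(1))S_0$, and $|g_i|\ge S/(2d)$, as required. The carrier weight keeps its sign, because it stays large and $\Delta\theta=O(\mu)$.

Choose $k$ with $|\nu_k|\ge1/d$, and let $i$ be the coordinate with the largest initial mass. If $i\ne k$, run a leg with carrier $i$ to the endpoint where $w_k=S_0/2$ and $w_j=0$ for $j\notin\{i,k\}$.

Then put $s=\mathrm{sgn}(w_k\nu_k)$. Run a leg with carrier $k$ to the endpoint where $w_j=sS_0\nu_j$ for all $j\ne k$. Both legs satisfy the mass condition. Since $S=(1+o(1))S_0$, we end with $w_k=S_0(s\nu_k+o(1))$. ∎

#### 4.2.3 Reaching and Crossing the Critical Mass

The final goal is $S\ge\mu_t^{-2}$, and we stop every maneuver as soon as this holds. We may therefore assume $S\le\mu^{-3}$. The next lemma matches the growth bound of Lemma 2.

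**Lemma 7.** Fix $\rho'\in(0,\rho)$, $\kappa'\in(0,2/\rho')$ and $\delta\in(0,1)$. From any state, after a cheap maneuver, we can force
$$\frac{(1-\delta)\,\mu_t\sigma^2}{4-2\rho'v}\le\Delta D\le C\mu \tag{17}$$
in every step, at price $c\mu$, for as long as $v\le\kappa'$.

*Proof.* Scale a point attaining $\rho$ and relabel the coordinates, to get $x^*\in\operatorname{int}K$ with $|x_1^*x_2^*|=\rho'$. Let $\nu$ be supported on $\{1,2\}$, with $\|\nu\|_1=1$ and $\nu^Tx^*=0$. Both $\nu_1$ and $\nu_2$ are nonzero.

Apply Lemma 4 with $A=\mu^{-1/2}$, and then Lemma 6. Both maneuvers are cheap. After replacing $\nu$ by $-\nu$ if necessary, we have
$$S\ge(1-o(1))\mu^{-1/2},\qquad w=S(\nu+o(1)). \tag{18}$$

From now on, apply Lemma 5 with carrier $1$, $\chi=|\nu_1|/2$ and $e^*=\sigma/(2-\rho'v)$. For $j\ge3$, the target for $\theta_j$ is frozen at its present value. The target for $\theta_2$ is the value at which $w_2=\nu_2D(t)$. By (3) and (18), the initial tracking error is $o(1)$.

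Whenever (18) holds and $v\le\kappa'$, Lemma 5 applies at price $c/S\ge c\mu$. By (9) and (10), $G=\rho'v/2+O(\eta)+o(1)$. Substituting this and the value of $e^*$ into (9) gives
$$\Delta D=\mu_t\Big[\frac{\sigma^2}{4-2\rho'v}+O(\eta)+o(1)\Big],$$
where the constant in $O(\eta)$ does not depend on $\eta$. For small $\eta$, this is (17).

It remains to propagate (18). By (17), $D$ increases, and the target moves by $O(\mu/D)=o(\mu)$ per step. By (16), the tracking error remains $o(1)$ uniformly in time. Hence $w_2=D(\nu_2+o(1))$ and $w_j=o(D)$ for $j\ge3$. Since $S=(1+o(1))D$ and $w_1$ keeps its sign, (18) holds at the next step, with an error bound that does not depend on time. ∎

**Lemma 8.** Fix $\kappa'>\kappa$. From any state with $v>\kappa'$, the goal $S\ge\mu_t^{-2}$ can be forced cheaply.

*Proof.* Take $(p^\circ,x^\circ)$ from Lemma 1(c). We describe a round that starts with mass $S_0$ and multiplies it by at least a constant greater than one.

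First use Lemma 6 with $\nu=p^\circ/\|p^\circ\|_1$. This gives
$$\mu_tw=s\lambda^2(p^\circ+o(1)),\qquad s=\pm1,\qquad \lambda^2=\mu_tS_0/\|p^\circ\|_1\le C/\mu.$$
Suppose for now that $\lambda\ge1$. For one step, require $\|\lambda x-x^\circ\|\le\eta$ and $|n|\le\sigma/2$, with $\eta$ small and fixed. These values of $x$ lie in the convex hull of $0$ and a small closed ball around $x^\circ$, which is a compact subset of $\operatorname{int}K$. The probability is thus at least $c\lambda^{-d}\ge c\mu^{d/2}$.

In this step, the factors of $\lambda$ cancel:
$$\mu_tex_i=-s\,x_i^\circ\,(p^\circ)^Tx^\circ+O(\eta)+o(1).$$
The new mass is at least $\sum_i|w_i|\exp\{\mathrm{sgn}(w_i)\mu_tex_i\}$, which equals
$$\frac{S_0}{\|p^\circ\|_1}\Big[\sum_i|p_i^\circ|\exp\{-\mathrm{sgn}(p_i^\circ)x_i^\circ(p^\circ)^Tx^\circ\}+O(\eta)+o(1)\Big].$$
By Lemma 1(c), this is at least $(1+c)S_0$.

Thus $O(\ln(1/\mu))$ rounds suffice, and they take $O(\mu^{-1}\ln^2(1/\mu))$ steps. During that time the step size changes by a factor $1+o(1)$. Hence $\mu_tS_0\ge\kappa'-o(1)>\|p^\circ\|_1$ in every round, which justifies $\lambda\ge1$ inductively. ∎

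### 4.3 Completion of the Proofs

#### 4.3.1 Constant Step Size

Choose $\rho'<\rho$ and $\kappa<\kappa'<2/\rho'$, which is possible by Lemma 1(b). Under (17), the quantity $(4v-\rho'v^2)/\sigma^2$ increases by at least $(1-\delta)\mu^2-O(\mu^4)$ per step. So $v$ exceeds $\kappa'$ within
$$\frac{\kappa'(4-\rho'\kappa')+o(1)}{(1-\delta)\mu^2\sigma^2}$$
steps, each at price $c\mu$. We then apply Lemma 8. Taking $(\rho',\kappa',\delta)$ close to $(\rho,\kappa,0)$ and $B$ large, we obtain, for every fixed $\varepsilon>0$ and all small $\mu$,
$$P\big(\tau\le(1+\varepsilon)T_\mu\big)\ge\mu^{(1+\varepsilon)T_\mu}\qquad\text{from every starting state}. \tag{19}$$

*Proof of Theorem 1(b).* Let $k=\lfloor t-(1+\varepsilon/2)T_\mu\rfloor$. Apply (19) with $\varepsilon/4$, and then Lemma 3. With probability at least $\mu^{2T_\mu}/2$,
$$S(t)\ge\mathrm{tow}(k+2)\ge\mathrm{tow}(k)^3 .$$
Since $k\ge\varepsilon T_\mu/2-1$, we have $\mathrm{tow}(k)\ge2\mu^{-2T_\mu}$ for small $\mu$. Hence $E[S(t)]\ge\mathrm{tow}(k)^2$. By (2) and (3),
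$$E[e^2(t)]\ge c\big(E[S(t)]-C\big)^2\ge\mathrm{tow}(k).\qquad∎$$

*Proof of Theorem 2(a).* Apply Lemma 4 with $A=\max\{2,S_1,\mu^{-2}\}$, and then Lemma 3. The probability of $\{S(t)\to\infty\}$ is at least some $\pi>0$ from every state. By the Markov property, its conditional probability given the past is always at least $\pi$. By Lévy's zero–one law, the event has probability one. Now use (3). ∎

*Proof of Theorem 2(b).* Apply (19) to successive blocks of $\lceil(1+\varepsilon)T_\mu\rceil$ steps. This gives $P(\tau>\mu^{-(1+2\varepsilon)T_\mu})\to0$.

For the lower bound, fix $0<v_0<\bar v<\kappa$ and $\delta\in(0,1)$. Let $\bar\tau$ be the first time that $v>\bar v$, so that $\bar\tau\le\tau$ for small $\mu$. Put
$$\Lambda=(1-\delta)\ln(1/\mu),\qquad Y(t)=\exp\{\Lambda F(v(t))/\mu^2\}.$$
If $v_0\le v\le\bar v$, then (15) gives $P_t(|e|<M)\le C\mu$. By (11),
$$E_t\big[Y(t+1)/Y(t)\big]\le C\mu\cdot\mu^{-(1-\delta)(1+o(1))}+\mu^{1-\delta}\le1.$$
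If $v<v_0$, then (11) gives $Y(t+1)\le Y_0$, where $Y_0=\exp\{\Lambda(F(v_0)/\mu^2+2)\}$. Also $Y(0)\le Y_0$. Therefore $E[Y(\min\{t,\bar\tau\})]\le(t+1)Y_0$, and Markov's inequality gives
$$P(\tau\le t)\le(t+1)\exp\Big\{-\Lambda\Big(\frac{F(\bar v)-F(v_0)}{\mu^2}-2\Big)\Big\}. \tag{20}$$
Taking $(v_0,\bar v,\delta)$ close to $(0,\kappa,0)$ shows that $P(\tau\le\mu^{-(1-\varepsilon)T_\mu})\to0$. The last assertion of the theorem is Lemma 3 applied at time $\tau$. ∎

#### 4.3.2 Decreasing Step Size

By the definition of $b_t$,
$$v(t+1)=(1+b_t\mu_t^2)^{-1/2}\big(v(t)+\mu_t\Delta D\big). \tag{21}$$

*Proof of Theorem 3(a).* Since $ba_*^2>1$, there is $\bar v\in(0,\kappa)$ with $b\bar v(2-\rho\bar v)>\sigma^2$. Equivalently, $f(\bar v)<b\bar v/2$. If $v(t)\le\bar v$, then Lemma 2 and (21) give
$$v(t+1)\le\bar v+\mu_t^2\big(f(\bar v)-b\bar v/2+o(1)\big)\le\bar v.$$
For small $\mu_0$, it follows that $v(t)\le\bar v$ at all times on every run. By (13),
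$$E[D^2(t+1)]\le(1-c\mu_t)E[D^2(t)]+C\mu_t^3.$$
Since $\mu_t\to0$ and $\sum_t\mu_t=\infty$, we get $E[D^2(t)]\to0$. The claim follows from (4). ∎

*Proof of Theorem 3(b).* Choose $b$ with $\limsup_t b_t<b<a_*^{-2}$. Then $\sigma^2>bv(2-\rho v)$ on $[0,\kappa]$. By continuity, we can choose $\rho'<\rho$, $\kappa<\kappa'<2/\rho'$ and $\delta,c_2>0$ such that
$$\frac{(1-\delta)\sigma^2}{4-2\rho'v}-\frac{bv}2\ge2c_2\qquad\text{on }[0,\kappa'].$$
These choices do not depend on $B$.

Start at a time after which $b_t\le b$, and let $\mu$ be the step size at that time. By starting late, we can make $\mu$ as small as we need. Apply Lemma 7. By (17) and (21), $\Delta v\ge c_2\mu_t^2$ while $v\le\kappa'$.

After $k$ steps, the squared step size is at least $1/(\mu^{-2}+bk)$. Its sum over the $N\mu^{-2}$ steps that follow the cheap maneuver is therefore at least $b^{-1}\ln(1+bN)-o(1)$. Choose the constant $N$ so that this exceeds $\kappa'/c_2$, and take $B>\max\{N+1,b\}$.

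Then $v>\kappa'$ is reached within the stretch with positive probability. Lemmas 8 and 3 give $S(t)\to\infty$ with positive probability. By (2), (3) and Fatou's lemma, $E[e^2(t)]\to\infty$. ∎

## 5. Examples

We first consider a sparse affine mixture of $m\ge3$ fixed filters. Let the input $x(t)$ be uniform on $[-1,1]^{m-1}$. Let $\hat y_m$ be any fixed linear function of $x$, and let $\hat y_i=\hat y_m+x_i$ for $i<m$. Let the desired signal be $\hat y_1+n$, with $n$ independent of $x$ and uniform on $[-\sigma,\sigma]$. The optimal mixture uses the first filter alone. Here $L=2$, so (7) gives $T_\mu=4/(\mu\sigma)^2$ and $a_*=1/\sigma$ for every fixed $m$. If the input is uniform on the unit ball instead, then $L=\sqrt2$ and the horizon doubles.

We next consider the condition for convergence in the mean in [1, Section 4.1.1]. It asks that the eigenvalues of $E[I-\mu\,\mathrm{diag}(z_i+z_{d+i})\,xx^T]$ lie in the open unit disc for every $t$. Under our data model, the trace of this matrix is at most $d-c\mu E[S(t)]$. By Theorem 2(a) and Fatou's lemma, the trace tends to $-\infty$. Hence no $\mu>0$ satisfies the condition along the exact algorithm.

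These results do not conflict with the agreement between theory and simulation reported in [1]. By (20), polynomially many runs of length polynomial in $1/\mu$ contain no explosion, with probability tending to one. Beyond the horizon, the true MSE is determined by runs that a simulation will almost never see.

Finally, a horizon of this length needs bounded data. Take the Gaussian input $a(t)$ and Gaussian noise of [1, Section 5], with noise variance $s^2$. Form an affine mixture of LMS filters started at zero, where filters $i$ and $m$ have different step sizes. Then $z(1)=z(0)$, and $x_i(1)$ is a nonzero constant times $y(0)\,a(0)^Ta(1)$. Averaging over the noise at time $1$ gives
$$E[z_i(2)+z_{d+i}(2)]\ge2\sqrt{\alpha_i\beta_i}\;E\exp\{\mu^2s^2x_i(1)^2/2\}.$$
Given the data at time $0$, the variable $x_i(1)$ is Gaussian, and its variance exceeds $(\mu s)^{-2}$ with positive probability. The mean mass is therefore infinite after two updates, for every $\mu>0$.

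## 6. Conclusion

For bounded i.i.d. data satisfying the model of Section 2 and at least two free weights, we have found how far the mean-square analysis of EGU mixtures can be extended. As $\mu\to0$, it holds for the exact algorithm up to $(1-\varepsilon)T_\mu$ and fails after $(1+\varepsilon)T_\mu$. The same constant determines the lifetime of a single run. Among schedules $a/\sqrt{t+t_0}$ with large $t_0$, mean-square convergence holds for $a<a_*$ and fails for $a>a_*$.

We have not determined the horizon for one free weight, or the behavior at $a=a_*$. Our moment bounds concern the nonnegative weights and the MSE. We make no claim about the signed mean $E[w(t)]$ after the horizon, where cancellation is possible. The normalized update of [1] has bounded weights and cannot explode in this way.
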